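# Inferring Finite Automata When a Distinguishing Sequence Exists but Is Not Given

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that is given a distinguishing sequence can learn a finite automaton from noisy observations in polynomial time. Dean et al. (1995), who proved this, also showed that merely knowing such a sequence exists is not enough. We determine how much that knowledge is worth. We consider strongly connected automata with at most $m$ states and a fixed number $k\ge2$ of basic actions, and we count the actions the robot executes, leaving its computation unrestricted.

With no further assumption, about $k^m$ actions are needed. If a preset distinguishing sequence exists, the base of the exponential drops to $\sqrt k+O(1)$. If an adaptive one exists and the number of outputs is unrestricted, the base is $(1+o(1))(k/2)^{2/3}$ as $k$ grows. In both cases we prove upper and lower bounds. The upper bounds allow noisy observations and use no reset, while the lower bounds hold with exact observations and a reset.

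Either assumption also removes the exponential cost of overestimating the number of states. If the automaton actually has $n$ states, then for fixed $n$ and $k$ polynomially many actions in $m$ suffice. In the worst case the best exponent lies between $(k-1)n$ and $2(k-1)n+O(1)$.

**Keywords:** Automata inference, distinguishing sequences, lower bounds, conformance testing, noisy outputs

## 1. Introduction

A robot learning a map by exploration must find every part of its environment. If the environment is an arbitrary finite automaton, some part may be hidden behind a password: a long sequence of actions in which any mistake sends the robot back to the beginning. The robot can then do little better than try all sequences.

Dean et al. (1995) avoid this difficulty by supplying a *distinguishing sequence*, whose outputs reveal the state from which it was executed. They show that learning then takes polynomial time, even with noisy observations and no reset. In their Section 4.3 they ask whether it would be enough to promise that such a sequence exists. Their answer is a family of automata that keep the promise and still require exponentially many actions.

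This leaves open whether the promise helps at all. There is a reason to think it should. A password works by merging the state of a robot that has just made a mistake with that of a robot that never began. A distinguishing sequence cannot merge two states before it has told them apart. The promise therefore guarantees a supply of moves that lose no information, although the robot does not know which moves they are.

We show that the robot can guess enough of these moves at much less than the cost of guessing a password. For large $k$, a preset distinguishing sequence halves the effective length of the longest password, and an adaptive one reduces it by a third. We construct environments showing that neither fraction can be improved. The same analysis shows that a fixed environment can be told apart from all rivals with at most $m$ states that keep the promise, using polynomially many actions in $m$.

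## 2. Preliminaries

An automaton $M$ has a state set $Q$, an initial state $q_0$, a set of $k\geq2$ basic actions, deterministic transitions, and an output function $\gamma$. We write $qw$ for the state reached from $q$ by the action sequence $w$. An automaton is *reduced* if any two states $q\ne q'$ satisfy $\gamma(qw)\ne\gamma(q'w)$ for some $w$. Two automata are *equivalent* if they produce the same outputs from their initial states on every sequence.

A *preset distinguishing sequence* is an action sequence whose outputs, including the output of the starting state, determine the starting state. An *adaptive distinguishing sequence* is a finite decision tree with the same property, in which each action may depend on the outputs seen so far.

Let $\mathcal P_m$ be the class of strongly connected automata with at most $m$ states, outputs in $\{0,\ldots,m-1\}$, and a preset distinguishing sequence. Define $\mathcal A_m$ in the same way using adaptive sequences. Then $\mathcal P_m\subseteq\mathcal A_m$, all members are reduced, and both classes are closed under changing the initial state. Up to isomorphism,

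$$|\mathcal A_m|\le m^{(k+1)m+2}.$$

We also view an automaton as a directed graph with an *arc* $(c,a)$ from each state $c$ to $ca$. A *component* of a set of arcs is a strongly connected component, and a *sink* is a component that no arc leaves. Paths from a given state are ordered first by length and then lexicographically by their actions. The word *least* refers to this order.

## 3. Uncertainty about the distinguishing sequence

The robot is told $m$ and the class containing its environment. It may randomize, and it receives no counterexamples. It succeeds if it outputs the environment up to isomorphism, disregarding the initial state. We consider two models.

- In the *exact model*, observations are correct and a reset to $q_0$ is available at the cost of one action.
- In the *noisy model* of Dean et al., there is no reset. Each visit to a state yields an independent observation, which is correct with probability at least a given $\alpha>1/2$.

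Without any promise, the password automata of Moore (1956) force $k^{m-O(1)}$ actions. Vasilevskii (1973) and Chow (1978) show that a reduced $h$-state hypothesis can be checked against all automata with at most $m$ states using $m^{O(1)}k^{m-h+1}$ sequences of length $O(m)$. Vasilevskii also shows that the exponential dependence on $m-h$ is necessary.

With the promise, Lemma 1 of Dean et al. gives an exponential lower bound. It uses a family of at most about $2^{m/2}$ automata with about $m/2$ basic actions. A version with a constant number of actions is mentioned there without details.

Let $T(\mathcal C)$ be the least $T$ for which some robot, on every member of $\mathcal C$, succeeds within $T$ actions with probability at least $2/3$. We say that classes $\mathcal C_m$ have *growth rate* at least (at most) $\lambda$ if the lower (upper) limit of $T(\mathcal C_m)^{1/m}$ is at least (at most) $\lambda$. Here $k$ and $\alpha$ are fixed. The following theorems hold in both models.

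**Theorem 1.** *The growth rate of $\mathcal P_m$ is at least $\max\{\sqrt{k-1},\,3^{1/6}\}$ and at most $\sqrt k+13$. The lower bound uses only two outputs.*

**Theorem 2.** *The growth rate of $\mathcal A_m$ is at least $\lfloor k^2/4\rfloor^{1/3}$ and at most $(1+O(k^{-1/18}))(k/2)^{2/3}$. There is also an absolute constant $\epsilon>0$ such that it is at most $k^{1-\epsilon}$ for every $k\ge2$.*

**Theorem 3.** *There is a robot, not given $n$, that learns every $n$-state member of $\mathcal A_m$ with probability at least $1-\delta$ within*

$$2^{O(k^2n^2)}\,m^{2(k-1)n+O(1)}\,\frac{\ln(2/\delta)}{(\alpha-1/2)^2}$$

*actions. Conversely, for all $n\ge1$ and $k\ge2$ there is an $n$-state automaton $H$ with a preset distinguishing sequence such that the following holds whenever $m>kn^2$. If a robot succeeds with probability at least $2/3$ on every member of $\mathcal P_m$, and does so on $H$ within $T$ actions, then*

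$$T\ge\frac13\left\lfloor\frac{m-1}{kn^2}\right\rfloor^{(k-1)n}.$$

Section 4 proves the upper bounds and Section 5 the lower bounds.

## 4. Learning algorithms

Most of the work lies in checking a hypothesis. Let $H$ be a reduced automaton with $h\le m$ states, all reachable from its initial state $c_0$. A *test set* for $H$ and a class $\mathcal C$ is a set of sequences that contains, for every $M\in\mathcal C$ not equivalent to $H$, some $w$ with $\gamma(q_0w)\ne\gamma(c_0w)$. We first construct small test sets and then use them to learn.

### 4.1. Comparing the environment with a hypothesis

We call the states of $H$ *places*, and reserve the word *state* for $M$. For each place $c$, choose a shortest sequence $u_c$ with $c_0u_c=c$. Choose a set $W$ of at most $h^2$ sequences of length at most $h$, including the empty sequence, such that any two places give different outputs after some member of $W$.

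Fix $M\in\mathcal A_m$ not equivalent to $H$. The *fiber* over $c$ is

$$F(c)=\{q\in Q:\gamma(qw)=\gamma(cw)\text{ for all }w\in W\}.$$

Fibers are disjoint, and the states in a fiber share an output. Put $f_c=|F(c)|$ and $V_s=\{c:f_c\ge s\}$. Then $\sum_c f_c\le m$ and $|V_s|\le m/s$.

A sequence $v$ *escapes* from $q\in F(c)$ if $qv\notin F(cv)$. A sequence $u$ *exposes* $M$ if $q_0u\notin F(c_0u)$. In that case $uw$ separates $M$ from $H$ for some $w\in W$, so it is enough to find an exposing sequence.

Call the sequences $u_c$ and $u_ca$ the *base sequences*. They will always be tried, so assume that none exposes $M$. Every fiber is then nonempty. If $q_0u_ca=q_0u_{ca}$ for all $c$ and $a$, induction on sequences would show that $M$ and $H$ are equivalent. Hence *two base sequences reach distinct states of the same fiber*. We will find an escape from one of these two states.

### 4.2. The layering procedure

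We remove states from the fibers, always from the largest fibers first. Each removed state will have a route to an escape or to a state removed earlier. The aim is to make these routes reuse arcs as often as possible. This construction depends on $M$ and is used only in the analysis.

#### 4.2.1. Safe arcs

We will define nested sets

$$F_2(c)\subseteq F_3(c)\subseteq\cdots\subseteq F_m(c)=F(c),\qquad |F_s(c)|=\min\{s,f_c\}.$$

Suppose the sets $F_s(c)$ have been defined. An arc $(c,a)$ is *$s$-safe* if $c\in V_s$ and $a$ is injective on $F_s(c)$. Such an arc *spills* if $F_s(c)a\not\subseteq F_s(ca)$. If it does not spill, then $ca\in V_s$ and $a$ maps $F_s(c)$ bijectively onto $F_s(ca)$. An $s$-safe arc remains safe at every smaller index.

Let $Z_s$ be the set of places having an $s$-safe arc that spills. For each $z\in Z_s$, fix such an arc $(z,b_s(z))$ and a state $y_s(z)\in F_s(z)$ that it sends outside $F_s(zb_s(z))$.

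When treating $\mathcal P_m$, which we call the *preset case*, fix a preset distinguishing sequence for $M$. The *default arc* of $c$, if there is one, is $(c,a)$ for the first action $a$ in that sequence with $ca\ne c$. All default arcs are determined by $H$ and the order in which actions first appear in the sequence.

**Lemma 1.** *Let $s\ge2$ and let $C\subseteq V_s\setminus Z_s$ be nonempty. Some $s$-safe arc leaves $C$. In the preset case, if $C=\{c\}$, the default arc of $c$ is such an arc.*

**Proof.** Choose $c\in C$ and run the distinguishing sequence from all $s$ states of $F_s(c)$. Suppose the runs have shown identical outputs so far and now occupy $F_s(c')$, where $c'\in C$. The experiment cannot have ended, and it prescribes the same next action $a$ for every run. This action cannot merge two runs, so $(c',a)$ is $s$-safe. It does not spill, so the runs next occupy $F_s(c'a)$ and again show identical outputs.

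Since the experiment is finite, one of these arcs must leave $C$. If $C=\{c\}$ and the sequence is preset, the first to do so is the default arc. □

#### 4.2.2. The LAYER algorithm

Start with an empty set $S$ of arcs on the places. For $s=m,m-1,\ldots,3$, do the following.

1. While $S$ has a sink $C\subseteq V_s\setminus Z_s$, add an $s$-safe arc leaving $C$. We say that $C$ *emits* this arc. In the preset case, a singleton emits its default arc.
2. Call the resulting set $S_s$. For each $c\in V_s$, let $P_s(c)$ be the least path in $S_s$ from $c$ to $Z_s$.
3. If $P_s(c)$ ends at $z$, it maps $F_s(c)$ bijectively onto $F_s(z)$. Let $y_s(c)$ be the preimage of $y_s(z)$, and give this state *height* $s$.
4. Put $F_{s-1}(c)=F_s(c)\setminus\{y_s(c)\}$ for $c\in V_s$, and $F_{s-1}(c)=F_s(c)$ otherwise.

The paths in Step 2 exist. All arcs of $S_s$ are $s$-safe, so if $c$ could not reach $Z_s$, everything reachable from $c$ would lie in $V_s\setminus Z_s$ and would contain a sink. A suffix of a least path is again least. Thus $P_s(c)$ takes $y_s(c)$ through states of height $s$ only.

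From now on $S$ denotes the final set $S_3$. Both ends of each of its arcs lie in $V_3$.

We treat the index $2$ differently. Among the $2$-safe paths from $c\in V_2$ to $Z_2$, take those with the fewest arcs outside $S$, and let $P_2(c)$ be the least of them. Such paths exist, since otherwise the set reachable from $c$ by $2$-safe arcs would contradict Lemma 1. The path $P_2(c)$ is simple and meets $Z_2$ only at its end. Define $y_2(c)$ as in Step 3. The choice of $P_2(c)$ gives the following *shortcut property*:

> If $u$ precedes $v$ on $P_2(c)$, and $S$ contains a path from $u$ to $v$, then the portion of $P_2(c)$ between them is the least such path.

#### 4.2.3. Climbs

From $y_s(c)$, follow $P_s(c)$ and then the chosen spilling action. We call this a *segment* of index $s$. It either escapes or ends at a state of height greater than $s$. In the latter case we follow the segment of that state, and so on until we escape. The resulting sequence is a *climb*. We write $P_s$ for the path of its segment of index $s$, if there is one. The spilling action is not part of $P_s$.

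One of the two states found in Section 4.1 begins a climb. Either one of them has height at least $3$, or together they form some $F_2(c)$ and one of them is $y_2(c)$.

**Lemma 2.** *The paths $P_s$ of a climb contain at most $2|V_3|$ distinct arcs with tails in $V_3$. In the preset case, at most $|V_3|$ of these are not default arcs.*

**Proof.** Let $r$ be the number of components of $S$ in $V_3$. Components only grow during LAYER, and a given set emits at most once. Any two emitting sets are therefore nested or disjoint, and each lies in a final component. At most $|V_3|$ of them are singletons, and at most $|V_3|-r$ are larger.

The paths $P_s$ with $s\ge3$ lie in $S$. By the shortcut property, no two arcs of $P_2$ outside $S$ have tails in the same component. Thus $P_2$ contributes at most $r$ further arcs with tails in $V_3$. Adding these counts gives the first bound. Omitting the singletons gives the second. □

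### 4.3. Required number of trials at low heights

Put $K=\lceil m^{2/3}\rceil$. The *low part* of a climb consists of its segments of index at most $K$. In this section we disregard all other segments, and count the low parts that can occur for a given $H$ as $M$ varies.

#### 4.3.1. Describing a low part

The *outline* of a low part records which indices occur, the endpoints of each $P_s$, and the spilling actions. In the preset case it also records the order of first appearance that determines the default arcs. There are at most $(k+1)!\,(1+kh^2)^K=2^{o(m)}$ outlines.

The rest of the description is a *deck*, with one *card* for each place. The card of $c$ records $f_c$ and has an entry for each $s$ with $2\le s\le f_c$. The first applicable rule below determines the entry.

1. If $P_s$ is absent or has no arc out of $c$, the entry is blank.
2. If that arc also lies on some $P_t$ with $t>s$, the entry is blank when $s\ge4$, and is a pointer to the largest such $t$ when $s\in\{2,3\}$.
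3. In the preset case, if $f_c\ge3$ and the arc is the default arc, the entry is the mark "default".
4. Otherwise the entry is the action of the arc. We call such an entry *paid*.

The outline and deck determine the low part. The paths $P_2$ and $P_3$ can be read off directly. For $s\ge4$, the entries with index at least $s$ give the union of the paths $P_t$ with $t\ge s$. This union contains $P_s$ and lies in $S_s$, so $P_s$ is its least path between the recorded endpoints.

Different paid entries name different arcs. By Lemma 2, the cards of $V_3$ have at most $2|V_3|$ paid entries, and at most $|V_3|$ in the preset case.

There is one possible card with $f_c=1$, and there are $k+1$ with $f_c=2$. For $f_c=f\ge3$, the number of *shapes* of cards, ignoring which actions appear in paid entries, is at most

$$(f+1)\,f\,3^{f-3}\le12^{f-2}.$$

A shape with $p$ paid entries accounts for at most $k^p$ cards.

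#### 4.3.2. Preset sequences

**Lemma 3.** *In the preset case there are at most $(\sqrt k+13)^m$ decks.*

**Proof.** Put $y=\sqrt k+13$ and $x=1/y$. Give a card with size $f$ and $p$ paid entries the weight $x^f$ if $f\le2$, and $x^fk^{1-p}$ if $f\ge3$. By Lemma 2, the product of the weights in any deck is at least $x^m$. The total weight of all possible cards is at most

$$g=x+(k+1)x^2+k\sum_{f\ge3}12^{f-2}x^f=x+x^2+\frac{kx^2}{1-12x}.$$

The inequality $g\le1$ is equivalent to $k\le y(y-13)+11+12/y$, which holds. The number of decks is therefore at most $x^{-m}g^h\le y^m$. □

#### 4.3.3. Adaptive sequences

In the adaptive case the main contribution comes from fibers of size three. We show that in such a deck $P_2$ must mostly retrace $P_3$ backwards, which saves a factor of four at each place.

**Lemma 4.** *For all sufficiently large $k$, the number of decks for $\mathcal A_m$ is at most*

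$$k^{1/18}\left((1+O(k^{-1/18}))(k/2)^{2/3}\right)^m.$$

*For every $k\ge2$, it is at most $(3km/h)^{5h}$.*

**Proof.** Call a place *full* if $f_c=3$ and both its entries are paid. The paths $P_2$ and $P_3$ leave a full place by different arcs. Every portion of $P_3$ is a least path in $S$. By the shortcut property, the full places therefore occur in opposite orders on the two paths.

Call a full place *regular* if its successor on $P_2$ is its predecessor on $P_3$, and *irregular* otherwise. Let $I$ be the number of irregular places and $J$ the number of places that are not full. Consider an irregular place that is not first on $P_3$. Its successor on $P_2$ and its predecessor on $P_3$ cannot both be full, since the opposite orders would make them equal. Each place occurs at most once in each of these two roles. Hence $I\le2J+1$.

Replace every regular card by the mark "regular". If there are $R$ marks, the marked deck and the outline can be completed in at most $(k^2/4)^R$ ways. To see this, reconstruct $P_3$ from its start. At a regular place, suppose that $b$ actions lead to the preceding place. The action of $P_2$ is one of these. The action of $P_3$ is not, because $P_3$ is simple. This leaves at most $b(k-b)\le k^2/4$ choices.

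This reconstruction uses the outline only to find the start of $P_3$, and the marked deck nearly determines that start. To make the count independent of the outline, we put a star on the card of the first place of $P_3$, if $P_3$ is present. That place is not regular, so this at most doubles the number of possible cards that are not regular.

Put $\tau=k^{-1/18}$, and let $0<x\le(2/k)^{2/3}$. Give a card the weight $x^f$ if $f\le2$, and $x^fk^{1-p/2}$ if $f\ge3$. Multiply this by $\tau$ for an irregular place and by $\tau^{-2}$ for a place that is not full. By Lemma 2 and $I\le2J+1$, the product of the weights in a deck is at least $\tau x^m$. Counting each regular mark with multiplicity $k^2/4$, we find at most $\tau^{-1}x^{-m}g^h$ decks, where

$$g=\frac{k^2x^3}{4}+2\tau k^2x^3+2\tau^{-2}\Big(x+(k+1)x^2+12k^{3/2}x^3+\sum_{f\ge4}12^{f-2}k^{(f+1)/2}x^f\Big).$$

Here we used $p\le1$ for cards of size three that are not full, and $p\le f-1$ in general. For large $k$, the expression in parentheses is $O(k^{-1/6})$. Thus $g\le k^2x^3/4+O(k^{-1/18})$, and some $x=(1-O(k^{-1/18}))(2/k)^{2/3}$ gives $g\le1$. This proves the first bound.

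For the second, there are at most $\binom mh\le(3m/h)^h$ choices of fiber sizes. There are at most $2h$ paid entries, whose positions and actions can be chosen in at most $(3km/2h)^{2h}$ ways. The pointers can be chosen in at most $\prod_c f_c^2\le(m/h)^{2h}$ ways. Multiplying gives the bound. □

### 4.4. The wandering procedure

A climb may have too many segments of high index to describe one by one. These segments involve few places, however, so the set of safe arcs changes only a few times. Between changes we replace the climb by a random walk.

Let $G$ be a nonempty strongly connected set of arcs of $H$. Choose one simple directed cycle in $G$ through each arc, and weight each arc by the number of chosen cycles containing it. At each place $c$, the incoming and outgoing weights have a common value $d(c)\le|G|$. The *$G$-walk* chooses each outgoing arc with probability proportional to its weight.

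**Lemma 5.** *Suppose all arcs of $G$ are $t$-safe. Call a move along $(c,a)$ from a state of $F_t(c)$ an exit if it ends outside $F_t(ca)$. Let $q\in F_t(c)$ for a place $c$ of $G$, and suppose that a path in $G$ takes $q$ to a state $y$ without an exit. Then the $G$-walk from $q$ reaches $y$ or makes an exit within at most $m^2|G|$ expected steps.*

**Proof.** Assume $q\ne y$, and stop the walk at $y$ or at the first exit. Call a state *live* if the walk can occupy it before stopping. A live state over $c'$ has outgoing weight $d(c')$. Since the arcs are injective, the moves into it that do not stop the walk have total weight at most $d(c')$.

For a nonempty set $X$ of live states, let $\mathrm{out}(X)$ be the weight of moves from $X$ that leave $X$ or stop the walk. Let $\mathrm{in}(X)$ be the weight of moves that enter $X$ from other live states without stopping it. Summing the degree bounds gives $\mathrm{in}(X)\le\mathrm{out}(X)$. Moreover $\mathrm{out}(X)\ge1$. Otherwise nothing would enter $X$, so $q\in X$, and the path to $y$ would give a contradiction. In particular, the expected stopping time is finite.

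For each live state, divide its expected number of visits by its outgoing weight. List these values as $g_1\ge\cdots\ge g_r$, and put $g_{r+1}=0$. Let $X_i$ consist of the first $i$ states. Departures from $X_i$ outnumber entries by at most one, so

$$1\ge g_i\,\mathrm{out}(X_i)-g_{i+1}\,\mathrm{in}(X_i)\ge g_i-g_{i+1}.$$

Every $g_i$ is therefore at most $m$, and the expected number of steps is at most $m^2|G|$. □

#### 4.4.1. The WANDER algorithm

The inputs are $H$, $m$, a starting place, and a nonempty set $V$ of places. Put $D=k|V|$. The procedure generates a sequence in $D$ rounds, keeping track of its place in $H$. Each round is as follows.

1. Choose uniformly a subset $G$ of the $D$ arcs with tails in $V$.
2. If $G$ is nonempty, strongly connected, and contains the current place, run the $G$-walk for a number of steps chosen uniformly from $\{0,\ldots,2m^2D\}$.
3. Append one of the $k$ actions or nothing, choosing uniformly.

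The output consists of the first $j$ rounds, for $j$ uniform in $\{1,\ldots,D\}$.

#### 4.4.2. Justification

**Lemma 6.** *Let $q\in F(c)$ have height $s\ge3$, and let $V\supseteq V_s$. Put $\nu=(k-1)h+1$. Started at $c$, WANDER outputs an escape from $q$ with probability at least*

$$2^{-O(D^2)}\,m^{-2\min\{D,\nu\}}.$$

**Proof.** Let $E_s$ be the set of $s$-safe arcs, and let $R(q)$ be the set of arcs of $E_s$ reachable from $c$ within $E_s$. It contains the first arc of the climb from $q$, and it has at most $D$ arcs. Let $G$ be the set of arcs within the component of $c$ in $E_s$.

We describe a *good round*. It either escapes or ends at a state $q'$ of height at least $s$ with $R(q')\subsetneq R(q)$. It uses only arcs of $E_s$, so the inclusion $R(q')\subseteq R(q)$ is automatic, and we need only check that it is strict.

If $G$ is empty, a good round chooses the empty set and makes the first move of the climb. Afterwards $c$ cannot be reached within $E_s$, so the inclusion is strict. This round has probability at least $2^{-D}/(k+1)$.

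Otherwise let $t\ge s$ be largest with $G\subseteq E_t$. Follow the climb until its first move that is outside $G$ or is an exit in the sense of Lemma 5. Let that move be the action $b$ from the state $y$. A good round chooses $G$ and ends its walk exactly when the walk first reaches $y$ or exits. It appends $b$ in the first case and nothing in the second. By Lemma 5 and Markov's inequality, its probability is at least

$$\frac{2^{-D}}{k+1}\cdot\frac1{2(2m^2D+1)}.$$

If this round does not escape, there are two possibilities. It may end at a height greater than $t$, where some arc of $G$ is no longer safe. Or it may end with a move of the climb that leaves the component along an arc of $E_s$, after which the component cannot be reached. Either way, $R(q')$ omits an arc of $G$.

Thus at most $D$ good rounds lead to an escape. Each good round with $G$ nonempty deletes an arc on a cycle of $R(q)$, and so lowers the dimension of its undirected cycle space. That dimension starts at most $kh-h+1=\nu$, because $H$ is connected. There are therefore at most $\min\{D,\nu\}$ such rounds. Multiplying the conditional probabilities, together with $1/D$ for the choice of $j$, proves the lemma. □

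### 4.5. Required number of tests

**Lemma 7.** *There are test sets for $H$, consisting of sequences of length $(km)^{O(1)}$, of each of the following sizes.*

*(a) For $\mathcal P_m$, at most $(\sqrt k+13)^m\,2^{o(m)}$.*

*(b) For $\mathcal A_m$, at most $k^{(1-\epsilon)m}2^{o(m)}$, with $\epsilon>0$ absolute.*

*(c) For $\mathcal A_m$, at most $\big((1+O(k^{-1/18}))(k/2)^{2/3}\big)^m\,2^{o(m)}$.*

*(d) For $\mathcal A_m$, at most $2^{O(k^2h^2)}m^{2(k-1)h+4}$.*

*The $o(m)$ terms are uniform in $H$ for fixed $k$.*

**Proof.** Suppose a random sequence separates each inequivalent $M$ from $H$ with probability at least $p$. By a union bound over the class, some collection of $O(p^{-1}km\log(2m))$ samples is a test set.

Generate a sequence by concatenating uniform choices of a base sequence, a possible low part or nothing, a continuation, and a member of $W$. With probability $1/2$ the continuation is empty. Otherwise it is the output of WANDER for a uniformly chosen nonempty set $V$ of at most $m^{1/3}$ places.

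With probability $2^{-o(m)}$ divided by the number of decks, the first two choices either expose $M$ or reach a state of height greater than $K$. In the second case we have $|V_{K+1}|\le m^{1/3}$, and we choose $V=V_{K+1}$ with probability $2^{-o(m)}$. Lemma 6 then gives an escape with probability $2^{-o(m)}$. Lemmas 3 and 4 now prove (a), and (c) for large $k$.

For (b), choose $\epsilon\le1/2$ so small that $(3k/\epsilon)^{5\epsilon}\le\sqrt k$ for all $k\ge2$. If $h\le\epsilon m$, the second bound of Lemma 4 gives at most $k^{m/2}$ decks. If $h>\epsilon m$, use the Vasilevskii–Chow test set quoted in Section 3. Part (b) also gives (c) for the remaining bounded values of $k$.

For (d), replace the low part by a uniformly chosen sequence of length at most $h$. This covers any segment of index $2$. Then apply Lemma 6 with $V$ equal to the set of all places. □

### 4.6. The map learning procedure

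A *query* asks for $\gamma(q_0w)$. We use the algorithm $L^*$ of Angluin (1987), in its standard form for any number of outputs. It identifies a reduced $n$-state automaton from queries and counterexamples. It makes at most $n$ hypotheses, each reduced and with at most $n$ states, all reachable. The number and lengths of its queries are polynomial in $k$, $n$, and the length of the longest counterexample.

To answer a hypothesis, query a smallest test set whose sequences obey the length bound of Lemma 7. This either finds a counterexample or proves the hypothesis correct. We obtain a deterministic learner that uses queries alone. Since a reset followed by $w$ implements a query, this proves the upper bounds of all three theorems in the exact model.

For the noisy model, we run this learner on the weighted vote of all candidate environments.

**Lemma 8.** *Let $\mathcal C$ be $\mathcal P_m$ or $\mathcal A_m$. Suppose a deterministic learner identifies every member of $\mathcal C$, including its initial state, by queries of length at most $L$. Suppose it uses at most $t\ge1$ queries on $M$, whichever state is initial. Then a robot that does not know $t$ learns $M$ in the noisy model, with probability at least $1-\delta$, within*

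$$O\left(\frac{(L+1)\,t\log^2(t+1)\,\log(2|\mathcal C|/\delta)}{(\alpha-1/2)^2}\right)$$

*actions.*

**Proof.** We may assume $\alpha\le3/4$. Put $\sigma=\alpha-1/2$, $\beta=\sqrt{(1-\alpha)/\alpha}$, and $\eta=\delta/(2|\mathcal C|)$. For each candidate in $\mathcal C$, keep a weight, initially $1$, and the state it would currently occupy. Its *current form* is the candidate with that state made initial. Repeat the following.

1. Execute a fixed basic action, so that the observation in Step 4 is fresh.
2. For each sequence $w$, let $\Phi(w)$ be an output predicted after $w$ by the greatest total weight.
3. Choose $i\ge1$ with probability $\pi_i$ proportional to $1/(i\log^2(i+1))$. Run the query learner with answers $\Phi$, and let $w$ be its $i$th query. If it halts earlier, or the earlier answers fit no member of $\mathcal C$, let $w$ be empty.
4. Execute $w$. Multiply by $\beta$ the weight of every candidate that mispredicts the last observation.
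5. If candidates with a common current form hold at least a fraction $1-\eta$ of the weight, output that form.

Measure all weights relative to that of the true candidate. A candidate that makes the true prediction in Step 4 keeps its relative weight. For any other candidate, the relative weight is multiplied in expectation by at most

$$\alpha\beta+(1-\alpha)/\beta=\sqrt{1-4\sigma^2}\le1-2\sigma^2.$$

The total relative weight is thus a nonnegative supermartingale starting at $|\mathcal C|$. A wrong output requires it to reach $1/\eta$, which has probability at most $\delta/2$.

Call a candidate a *rival* if its current form differs from the true one. A candidate that ceases to be a rival never becomes one again. Let $Z$ be the total relative weight of the rivals after Step 1, and consider the at most $t$ queries made on the true current form.

If $\Phi$ answers all of them correctly, every rival mispredicts one of them, since otherwise the query learner could not identify both forms. If $\Phi$ does not, at least half of the total weight mispredicts the first query on which $\Phi$ errs. In either case, the expected relative weight that disagrees with the truth in Step 4 is at least $\pi_tZ/2$.

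Each round therefore multiplies the expectation of $Z$ by at most $1-\pi_t\sigma^2$. The robot halts once $Z\le\eta$. By Markov's inequality, this happens with probability at least $1-\delta/2$ within $O(\log(2|\mathcal C|/\delta)/(\pi_t\sigma^2))$ rounds. □

Since $L$ and $\log|\mathcal C|$ are polynomial in $km$, the upper bounds follow in the noisy model as well.

**Remark.** Suppose the outputs are restricted to a given set of size $o(m)$. In the proof of Lemma 1 with $C=\{c\}$, the observed output is constantly $\gamma(c)$ until the runs leave $c$. An adaptive sequence then determines default arcs through one order of actions for each output. These orders contribute only $2^{o(m)}$ outlines. With so few outputs, the upper bound $\sqrt k+13$ therefore holds for adaptive sequences too.

## 5. Can the robot do better?

Each of our constructions attaches a hidden *flag* to the places of an automaton $H$. The environment behaves like $H$ until the flag produces a *signal*, a visible disagreement with $H$. We work in the exact model. The bounds carry over to the noisy model, which permits exact observations as a special case.

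Call a family of $N$ automata a *family of locks over $H$* if three conditions hold. Every member has the initial output of $H$. No member is equivalent to $H$. Finally, for every sequence of actions and resets, at most one member first disagrees with $H$ at the last action.

**Lemma 9.** *Suppose a robot succeeds with probability at least $2/3$ on every member of a family of $N$ locks over $H$.*

*(a) If the members are pairwise nonisomorphic and it does so within $T$ actions, then $T\ge2N/3-1$.*

*(b) If no member is isomorphic to $H$, and it succeeds on $H$ within $T$ actions with probability at least $2/3$, then $T\ge N/3$.*

**Proof.** Fix the robot's random choices and run it on $H$ for at most $T$ actions. All but at most $T$ members produce the same run. In (a), the robot therefore succeeds in time on at most $T+1$ members, and averaging gives $(T+1)/N\ge2/3$. In (b), it outputs $H$ on a uniformly chosen member with probability at least $2/3-T/N$. This probability must be at most $1/3$. □

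### 5.1. Environments with preset sequences

Fix $r,t\ge1$. The places are $0,\ldots,rt+1$, and places $1,\ldots,rt$ form $t$ consecutive blocks of size $r$. Place $0$ has output $1$, and all others have output $0$.

One action $z$ moves down one place, or stays at $0$. The other actions are *forward* actions. They move from $0$ to the top of the first block, from each block to the top of the next, and from the last block to $rt+1$. In $H$, they fix $rt+1$.

Choose a *key* for each block, consisting of a place in the block and a forward action. A state is a pair $(i,x)$ with flag $x\in\{0,1\}$, and the initial state is $(0,0)$. The flag is unchanged except in the following cases.

1. The action $z$ at place $0$ flips the flag.
2. A forward move from a block sets the flag to $0$, unless it is that block's key.
3. A forward action at $(rt+1,1)$ leads to $(0,0)$. This is the signal.

There are $2rt+4$ states. The automaton is strongly connected, because either flag can be obtained at $0$, carried up by the keys, and carried down by $z$.

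To distinguish the states, first execute $z^{rt+1}$. The time of the first output $1$ reveals the starting place, and the two states over that place arrive at $0$ with different flags. Then go up through the keys and apply a forward action at $rt+1$. Exactly one of the two states signals. This is a preset distinguishing sequence.

Now consider a sequence whose last action gives the first signal. Its places up to that action are those of $H$. Since its last preceding visit to $0$, the flag has been $1$ throughout. During that time it made a forward move from every block, and each such move was the key. The sequence therefore determines all the keys, and we have a family of $(r(k-1))^t$ locks. In particular, no two members are equivalent.

The initial state is the only state with output $1$ that a forward action enters. Every isomorphism therefore preserves it, so the members are pairwise nonisomorphic. Lemma 9(a) gives

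$$T(\mathcal P_m)\ge\tfrac23\,(r(k-1))^{\lfloor(m-4)/(2r)\rfloor}-1.$$

Taking $r=1$ and $r=3$ completes the proof of Theorem 1.

### 5.2. Environments with adaptive sequences

An adaptive sequence can use a different action at each place. We can therefore hide the way down as well as the way up, at the cost of a third flag.

The places are $0,\ldots,t+1$, and the output of a place is its number. At an interior place, $\lfloor k/2\rfloor$ actions move left and the others move right. Every action moves from $0$ to $1$, and from $t+1$ to $t$. This defines $H$.

Choose one left action and one right action as the keys of each interior place. The flags are $0,1,2$. We omit the state $(t+1,2)$, leaving $3t+5$ states. The initial state is $(0,0)$, and the signal state $(0,2)$ has the special output $t+2$. Flags change as follows.

| Move | Flag 0 becomes | Flag 1 becomes | Flag 2 becomes |
|---|---|---|---|
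| Left key | 0 | 1 | 2 |
| Right key | 0 | 1 | 0 |
| Other interior move | 0 | 0 | 0 |
| Any move from $0$ | 1 | 0 | 0 |
| Any move from $t+1$ | 0 | 2 | (omitted) |

Every state can reach $(0,0)$. From there, a round trip by the keys visits every state with flag $1$ at a positive place and every state with flag $2$. A second trip visits the remaining states with flag $0$. Finally, the left key takes $(1,1)$ to $(0,1)$. Thus the automaton is strongly connected.

For an adaptive distinguishing sequence, observe the place and go left to $0$ by the keys. Distinct flags remain distinct, and flag $2$ is recognized on arrival. If the flag is not $2$, make a round trip by the keys. This trip ends at the signal state exactly when it began with flag $0$.

Consider a first signal. Flag $2$ is created only on leaving $(t+1,1)$ and survives only left keys. The final $t$ actions are therefore the left keys. The preceding flag $1$ was created on the last departure from place $0$, and it survives only keys. The intervening crossing therefore reveals all the right keys. We have a family of $\lfloor k^2/4\rfloor^t$ locks.

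The initial state is reached from the unique signal state by any action followed by a left action. Every isomorphism preserves it, so the members are pairwise nonisomorphic. Lemma 9(a) gives

$$T(\mathcal A_m)\ge\tfrac23\lfloor k^2/4\rfloor^{\lfloor(m-5)/3\rfloor}-1,$$

which completes the proof of Theorem 2.

### 5.3. Small environments with large rivals

Let $H$ have places $0,\ldots,n-1$, with output $1$ at the initial place $0$ and output $0$ elsewhere. The action $z$ takes $i$ to $\max\{i-1,0\}$, and every other action takes $i$ to $\min\{i+1,n-1\}$. Then $z^{n-1}$ is a distinguishing sequence for $H$.

Put $\nu=(k-1)n+1$. Number the arcs whose action is not $z$ as $e_1,\ldots,e_{\nu-1}$, giving smaller numbers to arcs at higher places. Let $e_\nu$ be the $z$-loop at $0$.

Put $f=\lfloor(m-1)/(kn^2)\rfloor$. Set $\ell_1=1$ and choose $\ell_2,\ldots,\ell_\nu\in\{1,\ldots,f\}$. The flags are the pairs $(j,x)$ with $1\le j\le\nu$ and $1\le x\le\ell_j$. We call $j$ the *stage*, and the initial flag is $(1,1)$. Unnumbered arcs preserve the flag. The arc $e_j$ acts as follows.

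1. It fixes flags of stages below $j$.
2. It sends flags of stages above $j$ to $(1,1)$.
3. It sends $(j,x)$ to $(j,x+1)$ if $x<\ell_j$. It sends $(j,\ell_j)$ to $(j+1,1)$ if $j<\nu$, and to the signal state if $j=\nu$.

The signal state lies over place $0$ and has output $2$. From it, every action changes the place as in $H$ and restores the flag $(1,1)$. There are at most $n\nu f+1\le m$ states.

Let $w_j$ be a closed walk from place $0$ that goes directly up to the tail of $e_j$, takes $e_j$, and descends to $0$. Its other numbered arcs have numbers greater than $j$, so it acts as $e_j$ on flags of stage at most $j$. Put

$$v_j=w_j\,w_{j+1}^{\ell_{j+1}}\cdots w_\nu^{\ell_\nu}.$$

This sequence fixes flags below stage $j$, advances flags within stage $j$ by one, and carries the last flag of stage $j$ to the signal state.

We claim that $z^{n-1}v_\nu^{\ell_\nu}\cdots v_1^{\ell_1}$ is a distinguishing sequence. The time of the first nonzero output reveals the starting place. Among runs from the same place, those that have not yet signalled always have distinct flags, and after $v_j^{\ell_j}$ they all lie below stage $j$. Every run thus signals, and no two runs from the same place first signal at the same time.

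Every state can reach the signal state, and $z$ takes the signal state to the initial state. Restricting to the states reachable from the initial state therefore gives a member of $\mathcal P_m$. It contains the signal state, so it is not isomorphic to $H$.

Suppose the first signal occurs at time $t_\nu$. Working backwards, let $t_j$ be the last time before $t_{j+1}$ at which the flag entered stage $j+1$. That entry used $e_j$. Between these two times the flag stayed in stage $j+1$, so there was no reset and no further use of $e_j$. Hence $t_j$ is the last use of $e_j$ before $t_{j+1}$, and $\ell_{j+1}$ is the number of uses of $e_{j+1}$ in $(t_j,t_{j+1}]$.

The action sequence thus determines every $\ell_j$. We have a family of $f^{(k-1)n}$ locks, and Lemma 9(b) completes the proof of Theorem 3.

## 6. Related work

The problem comes from Section 4.3 of Dean et al. (1995). Their lower bound hides a set of harmless actions, all of which must be used to reach a signal state. Our constructions follow that idea, and Lemma 9 is a form of their adversary argument. We know of no earlier improvement of the bound $k^{m+o(m)}$ under their promise.

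Polynomial-time learning is known under other assumptions. Rivest and Schapire (1993) use random walks to learn permutation automata, in which every action is injective. Ron and Rubinfeld (1997) learn automata of small cover time, including with noisy outputs. The environments of Section 5 have neither property.

In conformance testing, Hennie (1964) raised the problem of checking implementations with many extra states. Vaandrager and Melse (2025) address it by assuming that every state lies a short distance from those reached by a given set of sequences. Lemma 7(d) gives another answer, which allows states at any depth but assumes that the implementation has a distinguishing sequence. Yannakakis and Lee (1995) develop randomized checking experiments, whose cost for unrestricted implementations remains exponential in the number of extra states.

Several of our tools are adapted from earlier work. Safe arcs are a version of the valid inputs of Lee and Yannakakis (1994). The count of emitted arcs follows the contraction pattern of Edmonds (1967). Lemma 5 is a variant of the familiar polynomial hitting-time bounds for undirected and Eulerian graphs (see Aleliunas et al., 1979). Lemma 8 combines the use of majority concepts by Hegedüs (1995) and Hellerstein et al. (1996) with the multiplicative weights of Littlestone and Warmuth (1994).

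## 7. Conclusions

The existence of a distinguishing sequence has a measurable value even when the sequence is withheld. For large fixed $k$, it reduces the growth rate of exploration from $k$ to about $\sqrt k$ in the preset case, and to about $(k/2)^{2/3}$ in the adaptive case with unrestricted outputs. For a fixed environment, it makes the cost of a loose state bound polynomial.

Three questions remain. We have not determined the exact growth rates for small $k$, including $k=2$. The exponents in Theorem 3 differ by a factor of two, which comes from the quadratic hitting time in Lemma 5. Finally, our robot for the noisy model keeps a weight for every candidate automaton, and we have not shown that its computation can be brought down to its number of actions.
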